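# Convexificators and efficiency for countably many nonsmooth objectives

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiobjective programming; Optimality conditions; Nonsmooth optimization; Convexificator; Capacity; Recurrence

**Abstract.** We study locally Lipschitz programs with countably many objectives, locally finite interactions and blockwise constraints. For connected problems, a Mangasarian–Fromovitz type qualification yields strong Kuhn–Tucker conditions. Under uniform quadratic upper estimates and uniform strong pseudoconvexity, a point is efficient if and only if a capacity computed from the convexificators vanishes. Under these hypotheses, we make the criterion explicit for nondegenerate scalar interactions on trees, and for separable polyhedral pairwise interactions that are $\mathbb Z^d$-periodic. In the periodic case, efficiency means that the origin belongs to a polytope of multiplier exponents but to none of its faces of dimension less than $d-2$. For interactions among more than two objectives, we show that even a unique multiplier does not determine efficiency.

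## 1. Introduction

In multiobjective programming, the strong Kuhn–Tucker conditions assign a positive multiplier to every objective. With finitely many objectives, they are necessary for efficiency under a constraint qualification and sufficient under convexity. Sufficiency is proved by forming the weighted sum of the objectives. With countably many objectives, such as successive generations or agents on a lattice, this sum may diverge, and a loss may be passed from one objective to the next forever. A strong Kuhn–Tucker point of a strongly convex problem can then be improved in every objective at once. This raises the question of which first-order condition characterizes efficiency.

For finitely many objectives, Maeda [1] obtained strong Kuhn–Tucker conditions with differentiable data. Li and Zhang [2] treated Lipschitz data using the convexificators of [3]. Golestani and Nobakhtian [4] used upper semi-regular convexificators [5], together with a qualification which requires a common descent direction whenever one objective is left out. Proper efficiency with infinitely many criteria was studied by Engau [6].

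The closest exact criteria come from economics. Cass [7] and Balasko and Shell [8] characterized efficiency by the divergence of a series of reciprocal prices, and Chattopadhyay and Gottardi [9] treated event trees. Their two-sided curvature bounds exclude kinks. A characterization for more general deterministic economies is given in [10]. Ohtaki [11] allowed kinks for stationary allocations and showed that the whole set of supporting prices then matters.

In this paper, we allow kinks and an arbitrary locally finite pattern of interactions. Theorem 1 extends the necessary conditions of [4] to connected problems of this kind. The remaining results assume a uniform quadratic upper estimate and uniform strong pseudoconvexity, both of which permit kinks.

- An objective can be improved without harming any other exactly when its *capacity* is positive (Theorem 2). The capacity depends only on first-order data, and no Mangasarian–Fromovitz type qualification is needed.
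- For unconstrained scalar interactions on a tree, with partial subgradients bounded away from zero, a point is efficient exactly when some strong multiplier defines a recurrent network (Theorem 3). Neither stationarity nor separability is assumed.
- The same holds, under the qualification, for connected periodic problems with separable polyhedral pairwise interactions. Here efficiency is decided by the position of the origin in an explicit polytope (Theorem 4).
- In general, the multipliers and the interaction pattern cannot decide efficiency. On every lattice of dimension at least three, there are two problems with the same pattern and the same unique multiplier, and the point is efficient in only one of them (Theorem 5).

The duality behind Theorem 2 follows the idea of Stein's admissibility criterion [12] and of the criterion of Baras and Pierre [13] for semilinear equations. The link between admissibility and recurrence is due to Brown [14]. The proof of Theorem 4 adapts the method of random paths [15] to paths along which losses are multiplied.

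Section 2 collects notation and standard results. Section 3 contains the necessary conditions and the capacity criterion. Section 4 treats trees and periodic problems, and Section 5 treats problems with a unique multiplier.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The letters $c,C$ denote positive constants that may change from line to line. For $S\subset\mathbb R^\ell$, let $\operatorname{co}S$ be its convex hull and $\operatorname{cone}S$ the convex cone it generates, and put
$$S^-=\{v:\langle \xi,v\rangle\le0\ \ \forall \xi\in S\},\qquad S^s=\{v:\langle \xi,v\rangle<0\ \ \forall \xi\in S\}.$$
For a closed convex set $Q$ and $x\in Q$, the tangent and normal cones are $T(Q,x)=\operatorname{cl}\operatorname{cone}(Q-x)$ and $N(Q,x)=T(Q,x)^-$.

A closed set $\partial^*f(x)$ is an *upper semi-regular convexificator* of $f$ at $x$ if
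$$\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}t\le\sup_{\xi\in\partial^*f(x)}\langle\xi,v\rangle\qquad\text{for all }v.$$

We use four standard results.

- *Alternative theorem* [16]. If finitely many real convex functions are not simultaneously negative at any point of a convex set, then some convex combination of them is nonnegative on that set.
- *Minimax theorem* [17]. For a continuous convex–concave function on a product of two convex sets, one of them compact, the infimum and supremum may be interchanged.
- *Hoffman's bound* [18]. A nonnegative polyhedral convex function on a polyhedron, with nonempty zero set $Z$, is at least $c\operatorname{dist}(\cdot,Z)$.
- *Potentials* [19, Chapter 8]. On a finite directed graph, the inequalities $y_{p'}-y_p\le w_e$, one for each arc $e$ from $p$ to $p'$, are solvable if and only if every simple directed cycle has nonnegative total weight.

Finally, consider a connected locally finite graph with a positive conductance $c_b$ on each edge $b$, and fix a vertex $o$. This network is *recurrent* if
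$$\inf\Big\{\sum_{b=\{i,j\}}c_b(\psi_i-\psi_j)^2:\ \psi\ge0\text{ finitely supported},\ \psi_o=1\Big\}=0 .$$
This property does not depend on $o$ and is equivalent to recurrence of the associated random walk [15, Chapter 2]. On a half-line it reads $\sum_b1/c_b=\infty$, which is the form of Cass's criterion.

## 3. Strong Kuhn–Tucker conditions and capacity

Let $I$ and $B$ be finite or countable sets. The variable $x=(x_b)_{b\in B}$ consists of blocks $x_b\in\mathbb R^{\ell_b}$. We consider the problem
$$\textbf{(P)}\qquad \min\ (f_i(x))_{i\in I}\quad\text{s.t.}\quad x_b\in S_b:=\{y\in Q_b: g_{bj}(y)\le0,\ j\in J_b\},\quad b\in B .$$
All functions are locally Lipschitz, each $J_b$ is finite, and each $Q_b$ is closed and convex. The objective $f_i$ depends on a nonempty finite set $B_i$ of blocks, and each set $I_b=\{i:b\in B_i\}$ is nonempty and finite. We call (P) *connected* if any two objectives are joined by a chain in which consecutive objectives share a block.

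A feasible point $\bar x$ is *efficient* if no feasible $x$ satisfies $f_i(x)\le f_i(\bar x)$ for all $i$ with at least one strict inequality. It is *weakly efficient* if no feasible $x$ makes all these inequalities strict. The local notions consider only points with $\sup_b|x_b-\bar x_b|<\varepsilon$, for some $\varepsilon>0$.

Fix a feasible $\bar x$ and bounded upper semi-regular convexificators of the data at $\bar x$. Put
$$F_i=\operatorname{co}\partial^*f_i(\bar x),\qquad \sigma_i(v)=\max_{\xi_i\in F_i}\sum_{b\in B_i}\langle\xi_{ib},v_b\rangle,\qquad |v|_i^2=\sum_{b\in B_i}|v_b|^2,$$
$$G_b=\bigcup_{j:\,g_{bj}(\bar x_b)=0}\operatorname{co}\partial^*g_{bj}(\bar x_b),\qquad K_b=G_b^-\cap T(Q_b,\bar x_b),\qquad N_b=K_b^-,\qquad K=\prod_bK_b .$$
A vector defined on some blocks is extended by zero to the others. A *selection* is an element $\xi$ of $\prod_iF_i$. For a selection $\xi$ and nonnegative weights $\lambda=(\lambda_i)$, let
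$$\hat\lambda_b=\sum_{i\in I_b}\lambda_i,\qquad R_b(\lambda,\xi)=\operatorname{dist}\Big(0,\ \sum_{i\in I_b}\lambda_i\xi_{ib}+N_b\Big).$$

**Definition 1.** The qualification (CQ) holds if, for every $b\in B$ and $i\in I_b$, there is $v^{bi}\in G_b^s\cap T(Q_b,\bar x_b)$ such that $\sigma_j(v^{bi})<0$ for all $j\in I_b\setminus\{i\}$.

With a single block, this is the qualification (CQ1) of [4].

**Definition 2.** A nonzero $\lambda\ge0$ is a *multiplier* if there is a selection $\xi$ with $R_b(\lambda,\xi)=0$ for all $b$. It is *strong* if every $\lambda_i$ is positive. No summability is required.

Under (CQ), the cone $\operatorname{cone}G_b+N(Q_b,\bar x_b)$ is closed. Indeed, along a convergent sequence in this cone, pairing with $v^{bi}$ bounds the coefficients of $G_b$. The cone therefore equals $N_b$, and $R_b=0$ takes the usual form
$$0\in\sum_{i\in I_b}\lambda_i\xi_{ib}+\sum_{j\in J_b}\mu_{bj}\operatorname{co}\partial^*g_{bj}(\bar x_b)+N(Q_b,\bar x_b),\qquad \mu_{bj}\ge0,\quad\mu_{bj}g_{bj}(\bar x_b)=0 .$$

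**Lemma 1.** *Under (CQ), for each $b$ there is $H_b>0$ such that*
$$\hat\lambda_b\le H_b\big(\lambda_j+R_b(\lambda,\xi)\big)\tag{1}$$
*for all $j\in I_b$, all $\lambda\ge0$ and all selections $\xi$.*

**Proof.** Let $v=v^{bj}$, and let $\eta\in N_b$ attain the distance $R_b$. Since $v\in K_b$,
$$-|v|R_b\le\Big\langle\sum_{i\in I_b}\lambda_i\xi_{ib}+\eta,v\Big\rangle\le\sum_{i\in I_b}\lambda_i\sigma_i(v)\le-c\hat\lambda_b+C\lambda_j .\qquad\square$$

**Theorem 1.** *Let (P) be connected and let (CQ) hold. Then every multiplier is strong. If $\bar x$ is locally weakly efficient, a multiplier exists.*

**Proof.** The first assertion follows from (1) and connectedness.

Let $K_b^0=G_b^s\cap\operatorname{cone}(Q_b-\bar x_b)$. The set $G_b^s$ is open, and adding a small positive multiple of $v^{bi}$ moves any vector of $K_b$ into it. Hence $K_b^0$ is dense in $K_b$, and we may take $v^{bi}\in K_b^0$. For $v\in K_b^0$ we have $\bar x_b+tv\in S_b$ for all small $t>0$.

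Let $A\subset B$ be nonempty and finite, and let $I_A=\bigcup_{b\in A}I_b$. We claim that the system
$$\sigma_i(v)<0\quad(i\in I_A),\qquad v\in\prod_{b\in A}K_b\tag{2}$$
has no solution. Suppose it has one. By density, an arbitrarily small feasible change of the blocks in $A$ strictly improves all objectives in $I_A$.

Take a block $b\notin A$ for which there is some $i\in I_b\cap I_A$, and move this block by $tv^{bi}$. The objectives in $I_b\setminus I_A$ see only this change, so they strictly improve for small $t$. Those in $I_A$ remain strictly improved by continuity.

By connectedness and local finiteness, repeating this step in breadth-first order reaches every block. Each block moves once and each objective changes finitely often. The resulting point is feasible, is uniformly as close to $\bar x$ as we wish, and strictly improves every objective. This contradiction proves the claim.

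By the alternative theorem, there is a nonzero $\lambda\ge0$ on $I_A$ with $\sum_i\lambda_i\sigma_i\ge0$ on $\prod_{b\in A}K_b$. The minimax theorem, applied on the unit ball of this cone, gives a selection $\xi$ with $R_b(\lambda,\xi)=0$ for $b\in A$.

Fix $o\in I$, and let $A$ increase to $B$ in breadth-first order, starting from a block in $B_o$. By (1) we may normalize $\lambda_o=1$, and each $\lambda_i$ then eventually stays in a compact subset of $(0,\infty)$. The sets $F_i$ are compact, so a diagonal subsequence of the pairs $(\lambda,\xi)$ converges. Its limit satisfies $R_b=0$ for every $b$. $\square$

For an exact criterion we use two uniform assumptions.

**(A1)** There are $L,r>0$ such that every $F_i$ lies in the ball of radius $L$ about the origin, and for all $i$ and $b$,
$$f_i(\bar x+v)\le f_i(\bar x)+\sigma_i(v)+L|v|_i^2\qquad(|v|_i\le r),$$
$$\operatorname{dist}(\bar x_b+w,S_b)\le L|w|^2\qquad(w\in K_b,\ |w|\le r).$$

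**(A2)** There is $\alpha>0$ such that every feasible $x$ satisfies $x-\bar x\in K$ and, for all $i$,
$$f_i(x)\le f_i(\bar x)\ \Longrightarrow\ \sigma_i(x-\bar x)\le-\alpha|x-\bar x|_i^2 .$$

Assumption (A2) is a uniform strong version of the generalized convexity in [4, Theorem 2]. Both assumptions hold, for instance, if the local data at $\bar x$ are of finitely many types, the $g_{bj}$ are affine, the $Q_b$ are polyhedra, and each $f_i$ is a maximum of finitely many strongly convex $C^2$ functions, with the active gradients as convexificator.

**Definition 3.** The *energy* of a finitely supported $\lambda\ge0$ and the *capacity* of an objective $o$ are
$$\mathcal E(\lambda)=\min_\xi\sum_{b:\,\hat\lambda_b>0}\frac{R_b(\lambda,\xi)^2}{\hat\lambda_b},\qquad \operatorname{cap}(o)=\inf\{\mathcal E(\lambda):\lambda\ge0\text{ finitely supported},\ \lambda_o=1\}.$$

The energy is positively homogeneous of degree one, so $\mathcal E(\lambda)\ge\lambda_o\operatorname{cap}(o)$ for every finitely supported $\lambda\ge0$.

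**Lemma 2.** *Let $q_i(v)=\sigma_i(v)+|v|_i^2$ and $W=\{v\in K:q_i(v)\le0\ \forall i\}$. Then, for every $o\in I$,*
$$\min_{v\in W}q_o(v)=-\tfrac14\operatorname{cap}(o).$$

**Proof.** For $s>0$, projection onto the cone $K_b$ gives
$$\min_{w\in K_b}\big(\langle a,w\rangle+s|w|^2\big)=-\frac{\operatorname{dist}(0,a+N_b)^2}{4s}.$$
By the minimax theorem, every finitely supported $\lambda\ge0$ therefore satisfies
$$\inf_{v\in K}\sum_i\lambda_iq_i(v)=\max_\xi\inf_{v\in K}\sum_b\Big(\Big\langle\sum_{i\in I_b}\lambda_i\xi_{ib},v_b\Big\rangle+\hat\lambda_b|v_b|^2\Big)=-\tfrac14\mathcal E(\lambda).\tag{3}$$
Put $\theta=\operatorname{cap}(o)/4$. If $v\in W$ and $\lambda_o=1$, then $q_o(v)\ge\sum_i\lambda_iq_i(v)\ge-\mathcal E(\lambda)/4$. Hence $q_o\ge-\theta$ on $W$.

Conversely, let $I'\subset I$ be finite with $o\in I'$, and let $\varepsilon>0$. The system
$$v\in K,\qquad q_o(v)+\theta<\varepsilon,\qquad q_i(v)<\varepsilon\quad(i\in I'\setminus\{o\})$$
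has a solution. Otherwise the alternative theorem and (3) would give $\lambda$ with $-\mathcal E(\lambda)/4+\theta\lambda_o\ge\varepsilon$, which is impossible. Let $I'\uparrow I$ and $\varepsilon\downarrow0$. Since $q_i(v)\le1$ bounds $|v|_i$, a subsequence of the solutions converges in every block. Its limit lies in $W$ and satisfies $q_o\le-\theta$. $\square$

**Theorem 2.**

(i) *Under (A1), there are feasible points $x$, uniformly arbitrarily close to $\bar x$, such that $f_i(x)\le f_i(\bar x)$ for all $i$, with strict inequality whenever $\operatorname{cap}(i)>0$.*

(ii) *Under (A2), if $x$ is feasible and $f_i(x)\le f_i(\bar x)$ for all $i$, then $\alpha^2|x-\bar x|_i^2\le\operatorname{cap}(i)$ for all $i$.*

(iii) *Under (A1) and (A2), $\bar x$ is efficient if and only if all capacities vanish, and weakly efficient if and only if at least one vanishes. The local and global notions coincide.*

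(iv) *If (P) is connected and (CQ) holds, then either all capacities vanish or none does.*

**Proof.** (i) Let $v^o$ attain the minimum in Lemma 2. On $W$ we have $|v|_i^2\le-\sigma_i(v)\le L|v|_i$, so $|v|_i\le L$. Choose positive numbers $\theta_o$ with sum one, and put $v=\sum_o\theta_ov^o$. By convexity and continuity, $v\in W$ and $q_i(v)\le-\theta_i\operatorname{cap}(i)/4$.

Let $t>0$ satisfy $2tL\le r$ and $t(L^2+4L)\le1$. By (A1), there is a feasible $x=\bar x+tv+u$ with $|u_b|\le Lt^2|v_b|^2$ for all $b$. Then $|u|_i\le Lt^2|v|_i^2\le t|v|_i$, so $|x-\bar x|_i\le2tL$. Moreover,
$$f_i(x)-f_i(\bar x)\le t\sigma_i(v)+(L^2+4L)t^2|v|_i^2\le t\,q_i(v).$$

(ii) By (A2), $w=\alpha(x-\bar x)$ belongs to $W$. Hence $w/2\in W$, and Lemma 2 gives
$$-\tfrac14\operatorname{cap}(i)\le q_i(w/2)=\tfrac12q_i(w)-\tfrac14|w|_i^2\le-\tfrac14|w|_i^2 .$$

(iii) By (ii), an objective of capacity zero keeps its value under every feasible change that harms no objective. By (i), all the other objectives can be improved together by arbitrarily small such changes.

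(iv) Let $i,j\in I_b$ and $\operatorname{cap}(i)=0$. Take $\lambda$ with $\lambda_i=1$ and $\mathcal E(\lambda)\le(2H_b)^{-2}$, and let $\xi$ attain the energy. Since $\hat\lambda_b\ge1$, we have $R_b\le(\mathcal E(\lambda)\hat\lambda_b)^{1/2}\le\hat\lambda_b/(2H_b)$. Then (1) gives $\lambda_j\ge1/(2H_b)$, and so $\operatorname{cap}(j)\le2H_b\mathcal E(\lambda)$. This is arbitrarily small, and connectedness completes the proof. $\square$

## 4. Recurrent multipliers

Throughout this section, (P) is connected, (A1) and (A2) hold, and the problem is *pairwise*: each $I_b$ has exactly two elements. The blocks are then the edges of a graph on $I$, possibly with parallel edges. We call a strong multiplier $\lambda$ *recurrent* if the conductances $\hat\lambda_b$ define a recurrent network, and we write
$$\mathcal D_\lambda(\psi)=\sum_{b=\{i,j\}}\hat\lambda_b(\psi_i-\psi_j)^2 .$$

**Lemma 3.** *Let (CQ) hold. Suppose that $\lambda$ is a recurrent strong multiplier and that, for some $H$, we have $\hat\lambda_b\le H\lambda_i$ whenever $i\in I_b$. Then $\bar x$ is efficient.*

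**Proof.** Let $\xi$ be a selection associated with $\lambda$, and let $\psi\ge0$ be finitely supported. Consider $b=\{i,j\}$ with $\psi_i\ge\psi_j$ and $\psi_i>0$. Since $-\psi_i^2(\lambda_i\xi_{ib}+\lambda_j\xi_{jb})\in N_b$,
$$R_b(\lambda\psi^2,\xi)\le L\lambda_j(\psi_i^2-\psi_j^2)\le2L\hat\lambda_b\psi_i(\psi_i-\psi_j).$$
The corresponding denominator in the energy is at least $\hat\lambda_b\psi_i^2/H$. Hence $\mathcal E(\lambda\psi^2)\le4L^2H\,\mathcal D_\lambda(\psi)$, and Theorem 2 applies. $\square$

The converse requires one exact multiplier, although zero capacity provides only a sequence of approximate ones. We first construct it on trees, where the sets $F_i$ need not be polytopes or products.

**Theorem 3.** *Suppose that the graph is a tree and that the blocks are scalar and unconstrained near $\bar x$, meaning that $\bar x_b\in\operatorname{int}Q_b$ and no $g_{bj}$ is active. Suppose also that $|\xi_{ib}|\ge\kappa>0$ for all $i$, $\xi_i\in F_i$ and $b\in B_i$. Then $\bar x$ is efficient if and only if it has a recurrent strong multiplier.*

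**Proof.** Each coordinate $\xi_{ib}$ has constant sign on the convex set $F_i$, so (CQ) holds. The multiplier equations are
$$\lambda_i\xi_{ib}+\lambda_j\xi_{jb}=0,\qquad b=\{i,j\}.\tag{4}$$
They imply $\hat\lambda_b\le H\lambda_i$ with $H=1+L/\kappa$. Lemma 3 gives sufficiency.

Let $\bar x$ be efficient. By Theorem 1, the two coordinates in (4) have opposite signs. Since the graph is a tree, every selection then determines a strong multiplier through (4), uniquely up to a factor.

Fix a vertex $p$ and $\varepsilon>0$. By Theorem 2, there is a finitely supported $\mu\ge0$ with $\mu_p=1$ and $\mathcal E(\mu)<\varepsilon$. Let the selection $\xi^p$ attain this energy, and let $\lambda^p$ be its multiplier with $\lambda^p_p=1$. Write $\mu=\lambda^p(\psi^p)^2$ with $\psi^p\ge0$. Omitting the superscripts, the term of the edge $b=\{i,j\}$ in $\mathcal E(\mu)$ is
$$\frac{\lambda_i^2\xi_{ib}^2(\psi_i^2-\psi_j^2)^2}{\lambda_i\psi_i^2+\lambda_j\psi_j^2}\ge\frac{\kappa^2}{H^2}\,\hat\lambda_b(\psi_i-\psi_j)^2 .$$
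Thus $\psi^p_p=1$ and $\mathcal D_{\lambda^p}(\psi^p)\le H^2\varepsilon/\kappa^2$.

Root the tree at $o$. Suppose that $\xi_i$ has been fixed at all vertices of depth less than $n$. For each vertex $p$ of depth $n$, use $\xi^p$ and $\psi^p$ on the subtree formed by $p$ and its descendants. Put $\psi=1$ at depths less than $n$. Let $\lambda$ be the multiplier of the combined selection, with $\lambda_o=1$.

On the subtree of $p$ we have $\lambda=\lambda_p\lambda^p$, and $\lambda_p\le H^n$. There are finitely many such $p$. Hence $\psi$ is finitely supported, and $\mathcal D_\lambda(\psi)<1/n$ if $\varepsilon$ is small enough.

The number $\mathcal D_\lambda(\psi)$ depends only on the selection at depths less than some $n'>n$. Fix these values and repeat the construction with $n'$ in place of $n$. The limiting selection has a recurrent multiplier. $\square$

In a one-good overlapping generations model on an event tree, the vertices are the generations and the blocks are the transfers from young to old. Theorem 3 thus gives a criterion of the type in [9] for kinked preferences and nonstationary allocations.

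We turn to lattices. We call (P) *periodic* if $I=V\times\mathbb Z^d$ with $V$ finite, and the translations also act on $B$, preserving the incidence and the sets $F_i$ and $K_b$. We call it *separable polyhedral* if $F_i=\prod_{b\in B_i}F_{ib}$ with polytopes $F_{ib}$, and every $K_b$ is polyhedral. Define the set of multiplier exponents
$$\Pi=\big\{a\in\mathbb R^d:\text{ some strong multiplier satisfies }\lambda_{(p,z)}=\exp(-\langle a,z\rangle)\,\lambda_{(p,0)}\ \ \forall p,z\big\}.$$

**Theorem 4.** *Let (P) be periodic and separable polyhedral, and let (CQ) hold. Then $\Pi$ is a polytope, possibly empty, and the following are equivalent:*

(a) *$\bar x$ is efficient;*

(b) *$0\in\Pi$ and $\dim N(\Pi,0)\le2$;*

(c) *$\bar x$ has a recurrent strong multiplier.*

Condition (b) says that the smallest face of $\Pi$ containing the origin, possibly $\Pi$ itself, has dimension at least $d-2$.

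**Proof.** If there is no strong multiplier, then $\Pi=\emptyset$ and all three statements fail, by Theorem 1. Assume that there is one.

*Step 1: the polytope.* For $b=\{i,j\}$ and $s,t\ge0$, put
$$r_b(s,t)=\operatorname{dist}(0,sF_{ib}+tF_{jb}+N_b).$$
By separability, multipliers are characterized by $r_b(\lambda_i,\lambda_j)=0$ for all $b$, and $\mathcal E(\lambda)=\sum_br_b(\lambda_i,\lambda_j)^2/\hat\lambda_b$.

The zero set of $r_b$ is a nontrivial closed convex cone, and by (1) it meets the axes only at the origin. Replace each edge by two opposite arcs. There are then periodic numbers $\rho_e>0$ such that a positive $\lambda$ is a multiplier exactly when
$$\lambda_j\ge\rho_e\lambda_i\qquad\text{for every arc }e\text{ from }i\text{ to }j.\tag{5}$$

Put $w_e=-\log\rho_e$. If $e$ leads from $(p,z)$ to $(p',z')$, put $h_e=z'-z$. For $\lambda_{(p,z)}=\exp(-y_p-\langle a,z\rangle)$, condition (5) becomes
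$$y_{p'}-y_p\le w_e-\langle a,h_e\rangle .$$
This is a system on the finite quotient graph. For a simple directed cycle $\gamma$ of that graph, loops included, let $w(\gamma)$ and $h(\gamma)$ be the sums along $\gamma$. The theorem on potentials gives
$$\Pi=\{a:\langle a,h(\gamma)\rangle\le w(\gamma)\text{ for every }\gamma\}.\tag{6}$$
Applying (5) along a walk from $(p,0)$ to $(p,z)$ bounds $\langle a,z\rangle$ from above on $\Pi$, for each $z$. So $\Pi$ is a polytope. If $0\in\Pi$, then
$$N(\Pi,0)=\operatorname{cone}\{h(\gamma):w(\gamma)=0\}.\tag{7}$$

*Step 2: (b) implies (c), and (c) implies (a).* Let $E$ be the span of $N(\Pi,0)$. By (6) and (7), $\Pi$ contains a neighbourhood of the origin in $E^\perp$. Hence $\max_{a\in\Pi}\langle a,z\rangle\ge c\operatorname{dist}(z,E)$.

For each vertex $a$ of $\Pi$, choose a multiplier with exponent $a$, and let $\lambda$ be their pointwise minimum. It satisfies (5), so it is a strong multiplier, and
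$$\lambda_{(p,z)}\le C\exp(-c\operatorname{dist}(z,E)).$$
Since $\dim E\le2$, it follows that $\sum_{p,\,|z|\le t}\lambda_{(p,z)}\le Ct^2$ for $t\ge1$.

Take $\psi_{(p,z)}=\big(1-\log(1+|z|)/\log t\big)_+$. Its difference across an edge at $(p,z)$ is at most $C/((1+|z|)\log t)$. Summing over dyadic shells gives $\mathcal D_\lambda(\psi)\le C/\log t$, so $\lambda$ is recurrent. This proves (c). Statement (c) implies (a) by Lemma 3 and (5).

*Step 3: an inequality along walks.* If the distance in $r_b$ is measured in the maximum norm, the resulting function is polyhedral. Hoffman's bound and periodicity therefore give $r_b(\lambda_i,\lambda_j)\ge c(\rho_e\lambda_i-\lambda_j)_+$ for an arc $e$ of $b$ from $i$ to $j$.

For finitely supported $\psi\ge0$, put $D_e=(\sqrt{\rho_e}\,\psi_i-\psi_j)_+$. Factoring the difference of squares, we obtain
$$\mathcal E(\psi^2)\ge c\|D\|_2^2 .\tag{8}$$
Also $\psi_i\le\exp(w_e/2)(\psi_j+D_e)$. Along a walk $e_1,\dots,e_n$ from $i_0$ to $i_n$, this yields
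$$\psi_{i_0}\le\pi_n\psi_{i_n}+\sum_{s=1}^n\pi_sD_{e_s},\qquad\pi_s=\exp\big(\tfrac12(w_{e_1}+\dots+w_{e_s})\big).\tag{9}$$

*Step 4: (a) implies (b).* Suppose that (b) fails. By (8) and Theorem 2, it suffices to find a vertex $o$ such that $\psi_o\le C\|D\|_2$ for every finitely supported $\psi\ge0$.

If $0\notin\Pi$, some cycle has $w(\gamma)<0$. Follow its lift indefinitely. The numbers $\pi_s$ decay geometrically, and (9) gives the required bound.

Otherwise, by (7), there are three cycles of weight zero with linearly independent displacements $h_1,h_2,h_3$. Passing from one cycle to another may have positive weight, so we change cycles only at widely separated scales.

Fix $p\in V$ and put $u(z)=\psi_{(p,z)}$. For each of the three cycles, choose a vertex $p'$ on it, a walk from $(p,0)$ to $(p',0)$, and a walk back. Starting from $(p,z)$, go to $(p',z)$, follow the cycle $t$ times, and use the translated return walk. Since the cycle has weight zero, all the numbers $\pi_s$ on this walk are bounded by a constant $\Gamma\ge1$ independent of $z$ and $t$. Thus (9) gives
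$$u(z)\le\Gamma u(z+th_j)+\Gamma\sum_{s=0}^t\delta(z+sh_j),\qquad j=1,2,3,\quad t=0,1,\dots.\tag{10}$$
Here $\delta(z)$ is the sum of $D$, with multiplicity, over the translates by $z$ of the chosen connecting walks and the three lifted cycles. In particular, $\|\delta\|_2\le C\|D\|_2$.

Extend $(h_n)$ with period three, and fix an integer $M>\Gamma^2$. Let $T_1,T_2,\dots$ be independent, with $T_n$ uniform on $\{0,\dots,M^n-1\}$. Put $Z_0=0$ and $Z_n=Z_{n-1}+T_nh_n$.

Any three consecutive directions are linearly independent. Conditioning on all but the last three variables shows that $\mathbb P(Z_n=z)\le M^{-3(n-1)}$ for $n\ge3$, and the same bound is immediate for $n=1,2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\varphi(Z_n)\le M^{-3(n-1)/2}\|\varphi\|_2\qquad\text{for }\varphi\in\ell^2(\mathbb Z^d).\tag{11}$$
Apply (10) with $z=Z_{n-1}$, $t=T_n$ and direction $h_n$, and extend the sum to $s=M^n-1$. Taking expectations gives
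$$\mathbb E\,u(Z_{n-1})\le\Gamma\,\mathbb E\,u(Z_n)+\Gamma M^n\,\mathbb E\,\delta(Z_n).$$
Iterating and using (11), we find
$$u(0)\le\Gamma^nM^{-3(n-1)/2}\|u\|_2+M^{3/2}\|\delta\|_2\sum_{s=1}^n\Big(\frac{\Gamma}{\sqrt M}\Big)^s .$$
Letting $n\to\infty$ gives $\psi_{(p,0)}\le C\|D\|_2$. $\square$

By (6) and (7), the criterion is a finite test. No cycle of the quotient graph may have negative weight, and the displacements of the cycles of weight zero must span a space of dimension at most two.

**Example 1.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors and let $0<\beta_s\le\beta_s'$. For $z\in\mathbb Z^d$, consider the unconstrained objectives
$$f_z(x)=\sum_{s=1}^d\Big(\max\{\beta_sx_{z,s},\beta'_sx_{z,s}\}-x_{z-\mathbf e_s,s}+x_{z,s}^2+x_{z-\mathbf e_s,s}^2\Big)$$
at $\bar x=0$, with the convex subdifferentials as convexificators. The strong multipliers are the positive $\lambda$ with $\lambda_{z+\mathbf e_s}/\lambda_z\in[\beta_s,\beta'_s]$, so they always exist. We have $\Pi=\prod_s[-\log\beta_s',-\log\beta_s]$. Hence the origin is efficient exactly when $1$ belongs to every interval $[\beta_s,\beta_s']$ and is an endpoint for at most two indices $s$.

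## 5. Problems with a unique multiplier

In Theorems 3 and 4, efficiency can be read from the set of multipliers. We now show that this fails when a block may enter more than two objectives.

**Theorem 5.** *Let $d\ge3$. There are unconstrained, connected, $\mathbb Z^d$-periodic, separable polyhedral problems $(\mathrm P_1),\dots,(\mathrm P_d)$, with the same variables and the same sets $B_i$, that have the following properties at $\bar x=0$.*

(i) *Each objective is strongly convex and piecewise quadratic in its variables, and (CQ), (A1) and (A2) hold.*

(ii) *The multipliers are exactly the positive constant functions on $I=\mathbb Z^d$.*

(iii) *The origin is efficient for $(\mathrm P_k)$ if $d\le2k$. If $d>2k$, it is not even locally weakly efficient.*

**Proof.** (i) Let $I=B=\mathbb Z^d$, $I_b=b+\{-d,\dots,d\}^d$ and $n=(2d+1)^d$. Write
$$(\nabla_j\lambda)_z=\lambda_{z+\mathbf e_j}-\lambda_z,\qquad(\Delta\lambda)_z=\sum_{j=1}^d(\lambda_{z+\mathbf e_j}+\lambda_{z-\mathbf e_j}-2\lambda_z).$$
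Fix $1\le k\le d$. For each $b$, list the linear forms
$$\pm(\nabla_j^k\lambda)_b\quad(1\le j\le d),\qquad-(\Delta\lambda)_b,\qquad2n\lambda_i-\hat\lambda_b\quad(i\in I_b)\tag{12}$$
in a translation-invariant order, as $\varphi_{bs}(\lambda)=\sum_{i\in I_b}a_{bsi}\lambda_i$ for $s=1,\dots,\ell$. Let $x_b\in\mathbb R^\ell$ and $M=\max|a_{bsi}|$, and define
$$f_i(x)=\sum_{b\in B_i}\sum_{s=1}^\ell\big(a_{bsi}x_{bs}+M(x_{bs})_-+x_{bs}^2\big).$$
We use the convex subdifferential $F_i=\prod_{b,s}[a_{bsi}-M,a_{bsi}]$. Then $f_i=q_i$, so (A1) and (A2) hold. The coordinate direction belonging to the form $2n\lambda_i-\hat\lambda_b$ has $\sigma_j=-1$ for all $j\in I_b\setminus\{i\}$. This is (CQ).

The $s$th coordinate of $\sum_i\lambda_i\xi_{ib}$ ranges over $[\varphi_{bs}(\lambda)-M\hat\lambda_b,\ \varphi_{bs}(\lambda)]$, and the left endpoint is nonpositive. So a nonzero $\lambda\ge0$ is a multiplier exactly when all the forms (12) are nonnegative, and
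$$\mathcal E(\lambda)=\sum_{b:\,\hat\lambda_b>0}\frac1{\hat\lambda_b}\sum_s\varphi_{bs}(\lambda)_-^2 .\tag{13}$$

(ii) Positive constants are multipliers. Conversely, a multiplier satisfies $\nabla_j^k\lambda=0$ for every $j$, so it is a polynomial. It is nonnegative on $\mathbb Z^d$ and satisfies $\Delta\lambda\le0$. Hence $\mathbb E\lambda_{X_t}\le\lambda_0$ for the simple random walk $X_t$ started at the origin.

Suppose that its degree is $m\ge1$. Its leading homogeneous part is nonzero and nonnegative on $\mathbb R^d$. The central limit theorem and Fatou's lemma then give $\liminf_t t^{-m/2}\,\mathbb E\lambda_{X_t}>0$, a contradiction.

(iii) First let $d>2k$. The function $\big(\sum_j|e^{\mathrm i\theta_j}-1|^{2k}\big)^{-1}$ is integrable on the torus. For finitely supported $\lambda\ge0$, Fourier inversion, the Cauchy–Schwarz inequality and (13) give
$$\|\lambda\|_\infty^2\le C\sum_j\|\nabla_j^k\lambda\|_2^2\le Cn\|\lambda\|_\infty\,\mathcal E(\lambda).$$
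All capacities are positive, and Theorem 2(i) applies.

Now let $d\le2k$, so that $k\ge2$. We construct a positive weight of small relative energy and then truncate it. Put
$$\beta=d-\tfrac52,\qquad\omega(z)=(r_0^2+|z|^2)^{1/2},\qquad g=\omega^{-\beta}.$$
The ordinary Laplacian of $g$ is
$$-\beta\omega^{-\beta-4}\big(d\omega^2-(\beta+2)|z|^2\big)\le-\tfrac\beta2\,\omega^{-\beta-2},$$
and the discrete Laplacian differs from it by $O(\omega^{-\beta-4})$. Fix $r_0\ge1$ so large that $\Delta g\le0$ on $\mathbb Z^d$ and $g_i\le2g_j$ whenever $i,j\in I_b$.

For a large integer $m$, let $U=\log(1+2^{\beta m}g)$. The function $y\mapsto\log(1+y)$ is increasing and concave and vanishes at zero. Hence $\Delta U\le0$, and $U_i\le2U_j$ for $i,j\in I_b$. So only the forms $\pm\nabla_j^k$ contribute to the series (13) for $U$. The chain rule gives, with constants independent of $m$,
$$|\partial^\nu U|\le C\omega^{-|\nu|}\min\{1,U\},\qquad1\le|\nu|\le k.\tag{14}$$
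Since $2k\ge d$, the term of the block $b$ is at most $C\omega(b)^{-d}\min\{U_b,1/U_b\}$.

On the shell $2^s\le\omega<2^{s+1}$, the sum of $\omega^{-d}$ is bounded. On this shell, $U\ge c(m-s+1)$ if $s\le m$, and $U\le2^{-\beta(s-m)}$ if $s>m$. The whole series is therefore at most $C\log m$, while $U_0\ge cm$.

To truncate, take a smooth $\chi:\mathbb R^d\to[-1,1]$ equal to $1$ for $|z|\le1$ and to $-1$ for $|z|\ge2$. For large $t$, put
$$\lambda_z=U_z\,\chi(z/t)_+^4 .$$
The blocks with $|b|\le t/2$ keep their terms, and those with $|b|\ge3t$ contribute nothing. For the remaining blocks, write $\chi_b=\chi(b/t)$ and fix a large constant $C_0\ge1$.

- Suppose that $\chi_b\ge C_0/t$. For large $C_0$ and $t$, the values of $\lambda$ on $I_b$ differ by a factor of at most two, so the last forms in (12) are nonnegative. By (14), $|\partial^\nu\lambda|\le C\lambda_b(t\chi_b)^{-|\nu|}$ on $\operatorname{co}I_b$ for $|\nu|\le k$. The other forms have order at least two, so the term is at most $C\lambda_b(t\chi_b)^{-4}=CU_bt^{-4}$.
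- Suppose that $\chi_b<C_0/t$. Since $|\varphi_{bs}(\lambda)|\le M\hat\lambda_b$, the term is at most $C\hat\lambda_b\le CU_bt^{-4}$.

These blocks contribute at most $C2^{\beta m}t^{d-\beta-4}=C2^{\beta m}t^{-3/2}$ in total. Letting $t\to\infty$ gives $\operatorname{cap}(0)\le C(\log m)/m$. Hence $\operatorname{cap}(0)=0$, and the origin is efficient by Theorem 2. $\square$

We close with the relations among the conditions. For a connected problem satisfying (CQ), (A1) and (A2),
$$\text{zero capacity}\iff\text{efficient}\iff\text{locally weakly efficient}\ \Longrightarrow\ \text{a strong multiplier exists}.$$
Example 1 shows that the last implication cannot be reversed. In the settings of Theorems 3 and 4, it becomes an equivalence once the multiplier is required to be recurrent. By Theorem 5, no requirement involving only the multipliers and the interaction pattern can achieve this in general.
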